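# On the Sample Complexity of Newton Boosting in Separable Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Newton boosting, which chooses each tree and its leaf values by optimizing a second-order model of the loss. This is the update of Gentle AdaBoost and LogitBoost, and the one on which XGBoost and LightGBM are built. When a vote of base classifiers separates the data with margin $\gamma$, AdaBoost reaches test error $\tilde O(1/(\gamma^2n))$ and keeps it, for every shrinkage. We show that Newton boosting has no such guarantee. For the exponential loss, we determine its worst-case error up to logarithmic factors. With shrinkage $\nu$ and the best stopping rule, the error is $\tilde\Theta\big(1/(\gamma^2\max\{\nu,\gamma^2\}n)\big)$. If training continues indefinitely, it is $\tilde\Theta(1/(\gamma^4n))$ for every $\nu\in(0,1]$. The first lower bound also holds for the logistic loss. Both lower bounds use noise-free labels, three-way stumps, and exact split selection.

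## 1 Introduction

Boosting algorithms differ in how they assign values to the leaves of a tree. AdaBoost uses a $\pm1$-valued tree with one coefficient (Freund & Schapire, 1997). Its large margins explain why it generalizes long after fitting the sample (Schapire et al., 1998). Newton boosting takes a separate Newton step in each leaf (Friedman et al., 2000; Chen & Guestrin, 2016; Ke et al., 2017). We ask whether it has AdaBoost's generalization guarantee.

There are reasons to expect that it does. Friedman et al. (2000) observed that all their boosting variants seemed to resist overfitting, and left this unexplained. Grønlund et al. (2020) found that LightGBM generalizes as well as AdaBoost despite much smaller margins. They proposed a refined bound whose dependence on the margin $\theta$ can improve from $\theta^{-2}$ to $\theta^{-1}$. The standard analysis gives Newton boosting a margin of order $\gamma^2$, so this improvement would recover AdaBoost's rate. However, their bound depends on a statistic of the trained ensemble that they measure empirically. It leaves the worst-case error of the algorithm open.

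We answer the question negatively. For the exponential loss, the worst-case errors are as follows, up to logarithmic factors.

| | Best stopping rule | Indefinite training |
|---|---|---|
| AdaBoost, any shrinkage (known) | $\dfrac1{\gamma^2n}$ | $\dfrac1{\gamma^2n}$ |
| Newton boosting, shrinkage $\nu$ | $\dfrac1{\gamma^2\max\{\nu,\gamma^2\}\,n}$ | $\dfrac1{\gamma^4n}$ |

Thus small shrinkage can raise the error by a factor polynomial in $1/\gamma$, and early stopping cannot repair it. With constant shrinkage, early stopping is nearly optimal, but further training can raise the error by a factor of nearly $\gamma^{-2}$.

The cause is the split criterion. A pure leaf holding a $\gamma^2$ fraction of the weight scores as well as a balanced split with edge $\gamma$. The algorithm can therefore take steps of size $\nu$ forever while its margins grow by only $\nu\gamma^2$ per round. Such slow growth can be matched on about $\gamma^{-4}$ rare examples by memorizing them with uninformative features. Our proofs show that the exact greedy rule performs this memorization.

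## 2 Problem Setup and Preliminaries

Let $(x_i,y_i)_{i=1}^n$, $n\ge3$, be drawn independently from a distribution $\mathcal D$ on $\{-1,0,1\}^d\times\{\pm1\}$. A *stump* is a function $f(x)=w_{x[j]}$, given by a feature $j\in[d]$ and real leaf values $w_-,w_0,w_+$. Equivalently, it is a binary test with a separate branch for missing values.

Let $\mathcal H$ be the set of stumps with values $\pm1$, so $|\mathcal H|\le8d$. We call $\mathcal D$ *$\gamma$-separable* if some $f\in\operatorname{conv}\mathcal H$ satisfies $yf(x)\ge\gamma$ almost surely. This is the usual weak learning assumption. Write $\operatorname{err}(F)=\Pr_{\mathcal D}[yF(x)\le0]$.

The loss is $\ell(u)=e^{-u}$ or $\ell(u)=\log(1+e^{-u})$. Set $a=-\ell'$ and $h=\ell''$, so that $0<h(u)\le a(u)\le e^{-u}$. Newton boosting with shrinkage $\nu\in(0,1]$ and leaf penalty $\lambda\ge0$ starts at $F_0=0$. In round $t$, with $a_i=a(y_iF_t(x_i))$ and $h_i=h(y_iF_t(x_i))$, it selects a stump $f_t$ maximizing
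$$
\mathcal Q_t(f)=\sum_{i=1}^n\big(2a_iy_if(x_i)-h_if(x_i)^2\big)-\lambda(w_-^2+w_0^2+w_+^2), \tag{1}
$$
and sets $F_{t+1}=F_t+\nu f_t$.

A leaf with $G=\sum a_iy_i$ and $H=\sum h_i$ receives the value $G/(H+\lambda)$ and contributes the *gain* $G^2/(H+\lambda)$. Empty leaves receive zero. Our results hold for every way of breaking ties.

Unless stated otherwise, $\lambda=0$. The two losses then give Gentle AdaBoost and LogitBoost with shrinkage. The letters $c,C$ denote positive absolute constants, and $\tilde O$ hides logarithms of $n,d,1/\gamma,1/\nu$.

We use the following form of the classical margin bound (Schapire et al., 1998; Breiman, 1999). App. A includes its short proof.

**Lemma 1.** *Fix $\theta,\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\operatorname{conv}\mathcal H$ with $\min_iy_if(x_i)\ge\theta$ satisfies*
$$
\operatorname{err}(f)\le\frac Cn\left(\frac{\log(8d)\log n}{\theta^2}+\log\frac1\delta\right).
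$$

AdaBoost over $\mathcal H$ with shrinkage $\nu$ has normalized margin at least $\gamma/4$ at every round $t>8\log n/(\nu\gamma^2)$ (Telgarsky, 2013). By Lemma 1, its error is $\tilde O(1/(\gamma^2n))$ at all these rounds.

## 3 Main Results

We begin with upper bounds, which follow from standard arguments. Let $t_0=\lceil8\log n/(\nu\gamma^2)\rceil$.

**Theorem 2.** *Use the exponential loss, and let $\mathcal D$ be $\gamma$-separable. The training error is zero for all $t\ge t_0$. With probability at least $1-\delta$,*
$$
\sup_{t\ge t_0}\operatorname{err}(F_t)\le\frac Cn\left(\frac{\log(8d)\log n}{\gamma^4}+\log\frac2\delta\right),\qquad
\operatorname{err}(F_{t_0})\le\frac Cn\left(\frac{\log(dt_0)\log n}{\nu\gamma^2}+\log\frac2\delta\right).
$$

Our main contribution is that both bounds are sharp. In what follows, $\gamma_0$ and $\nu_0$ are small absolute constants. The first lower bound holds at all rounds simultaneously, so it applies even if the stopping time is chosen with knowledge of $\mathcal D$.

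**Theorem 3.** *Use either loss. Let $\gamma\le\gamma_0$, $\nu\le\nu_0$, let $k\ge C\log(1/\gamma)$ be an integer, and let $n\ge(k/\gamma)^C$. There is a $\gamma$-separable distribution with $\log d\le Ck\log(k/\gamma)$ such that, with probability at least $0.9$,*
$$
\operatorname{err}(F_t)\ge\frac{c\,k}{\gamma^2\max\{\nu,\gamma^2\}\,n}\qquad\text{for all }t\ge0.
$$
*For $\lambda\in(0,1]$, the same bound holds whenever $\nu t\le\log(n/\lambda)/(4000\gamma^2)$ and $1/\gamma$ is an odd integer. The training error reaches zero within this range of rounds.*

The factor $k$ shows that the dependence on $\log d$ in Theorem 2 is also sharp, up to a factor $\log(k/\gamma)$.

For $\nu>\nu_0$, the matching bound $\Omega(1/(\gamma^2n))$ holds for every learner. Indeed, take the rows of a Hadamard matrix of order between $\gamma^{-2}/2$ and $\gamma^{-2}$ as features. Every labeling of its columns is then $\gamma$-separable, and the VC lower bound of Ehrenfeucht et al. (1989) applies.

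The second lower bound concerns indefinite training. It includes Gentle AdaBoost without shrinkage.

**Theorem 4.** *Use the exponential loss. Let $\gamma\le\gamma_0$, $\nu\in(0,1]$, and $n\ge(\nu\gamma)^{-C}$. There is a $\gamma$-separable distribution with $d\le(\nu\gamma)^{-C}$ such that, with probability at least $1/3$,*
$$
\liminf_{t\to\infty}\operatorname{err}(F_t)\ge\frac c{\gamma^4n}.
$$

Applying Theorem 2 to this distribution gives overfitting without label noise.

**Corollary 5.** *Fix $\nu\in(0,1]$. For every small $\gamma$, there are $n,d=\operatorname{poly}(1/\gamma)$ and a $\gamma$-separable distribution such that, for the exponential loss and with probability at least $1/4$,*
$$
\operatorname{err}(F_{t_0})=O\!\left(\frac{\log^2(1/\gamma)}{\gamma^2n}\right),\qquad
\liminf_{t\to\infty}\operatorname{err}(F_t)=\Omega\!\left(\frac1{\gamma^4n}\right).
$$

The lower bounds rest on four ideas, which we describe here. Complete proofs are in Apps. B–D.

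**1. Hiding the informative features.** Almost all the probability lies on $K\asymp\gamma^{-2}$ positive groups and $K$ negative groups. The features that witness separability have gain $O(\gamma^2)$, relative to the total weight. We add *carrier* features, each of which isolates one group of each label. Their relative gain is of order $1/K$ and is always larger. The algorithm therefore cycles through the groups, and their margins grow by about $\nu/K$ per round.

**2. Letting rare points choose the stump.** Many carriers agree on the groups and differ only on a set of *light* points. The choice among them is made by the light points, however small their weight. The groups fix the outer leaf values near $\pm1$. The light points thus undergo boosting with a fixed step size, over patterns of our choice. This continues as long as their weight decays at least as fast as that of the groups.

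**3. The factor $1/\nu$.** On any $q^2$ points, Hadamard patterns have edge at least $1/q$, although they do not depend on the labels. A fixed step $\nu$ can exploit this edge when $q\lesssim1/\nu$. A block of $q^2$ points keeps pace with the groups if it is attached to $\Theta(q)$ of them. Hence $K/q$ blocks can be memorized, for a total of $Kq$ points with $q\asymp\min\{1/\nu,K\}$.

**4. Overfitting at constant shrinkage.** When $\nu\gg1/q$, the step overshoots the edge. We then use additional light points as a clock and a memory, so that the greedy rule executes a finite program. The program first records majority votes of the rare sample points, and then replays them forever. Among $K^2$ points, each has correlation of order $1/K$ with the majority. This suffices to protect the sampled points while the program pushes all unseen rare points to the wrong side.

## 4 Related Work

Larsen and Ritzert (2022) determined the optimal sample complexity of weak-to-strong learning, whose dependence on the margin is $\gamma^{-2}$. AdaBoost misses it by a logarithmic factor (Høgsgaard et al., 2023; see also Høgsgaard, 2026). Grønlund et al. (2019) showed that margin bounds are nearly tight for some voting classifier, which need not be the output of a given algorithm. To our knowledge, no polynomial gap from the optimal rate was known for Newton boosting.

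Real-valued leaves were analyzed by Schapire and Singer (1999). Shrinkage is due to Friedman (2001), and its connection to margins was studied by Rosset et al. (2004) and Telgarsky (2013). Mease and Wyner (2008) observed LogitBoost overfitting in simulations with noisy labels. Zozoulenko et al. (2026) study the convergence of the training loss of Newton boosting.

The closest work is Grønlund et al. (2020). They illustrate their refined bound with base learners that each act on a small part of the data, as our carriers do on the groups. Our results show that no valid refinement of the margin bound can give Newton boosting AdaBoost's rate on every distribution.

Several tools in our proofs come from earlier work. Placing probability $O(1/n)$ on hard points follows Ehrenfeucht et al. (1989). Hadamard base classes appear in Alon et al. (2021), and Rudin et al. (2004) studied cycles in boosting dynamics. Schliserman et al. (2024) encode the sample in the iterates to prove generalization lower bounds for gradient descent. For $\lambda>0$, we treat the penalty as a perturbation until the gradient mass approaches it, as Fan and Szepesvári (2026) do for Adam's stability constant.

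## 5 Conclusion

Under the weak learning assumption, Newton boosting can need polynomially more samples than AdaBoost. For the exponential loss, we characterized the gap for every shrinkage, with and without early stopping. For the logistic loss, we proved only the lower bound of Theorem 3. The results are worst-case statements about three-way stumps, and their constants are not optimized. Greedily grown binary trees, and late training with $\lambda>0$, are outside our analysis.

## References

- N. Alon, A. Gonen, E. Hazan, S. Moran. Boosting simple learners. STOC, 2021.
- L. Breiman. Prediction games and arcing algorithms. *Neural Computation*, 1999.
- T. Chen, C. Guestrin. XGBoost: A scalable tree boosting system. KDD, 2016.
- A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.
- C. Fan, C. Szepesvári. On the two faces of Adam in separable linear classification. arXiv:2609.33904, 2026.
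- Y. Freund, R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.
- J. Friedman. Greedy function approximation: A gradient boosting machine. *Annals of Statistics*, 2001.
- J. Friedman, T. Hastie, R. Tibshirani. Additive logistic regression: A statistical view of boosting. *Annals of Statistics*, 2000.
- A. Grønlund, L. Kamma, K. G. Larsen. Margins are insufficient for explaining gradient boosting. NeurIPS, 2020.
- A. Grønlund, L. Kamma, K. G. Larsen, A. Mathiasen, J. Nelson. Margin-based generalization lower bounds for boosted classifiers. NeurIPS, 2019.
- M. M. Høgsgaard. Tight generalization bound for AdaBoost. arXiv:2607.26838, 2026.
- M. M. Høgsgaard, K. G. Larsen, M. Ritzert. AdaBoost is not an optimal weak to strong learner. ICML, 2023.
- G. Ke et al. LightGBM: A highly efficient gradient boosting decision tree. NeurIPS, 2017.
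- K. G. Larsen, M. Ritzert. Optimal weak to strong learning. NeurIPS, 2022.
- D. Mease, A. Wyner. Evidence contrary to the statistical view of boosting. *JMLR*, 2008.
- S. Rosset, J. Zhu, T. Hastie. Boosting as a regularized path to a maximum margin classifier. *JMLR*, 2004.
- C. Rudin, I. Daubechies, R. Schapire. The dynamics of AdaBoost: Cyclic behavior and convergence of margins. *JMLR*, 2004.
- R. Schapire, Y. Freund, P. Bartlett, W. S. Lee. Boosting the margin. *Annals of Statistics*, 1998.
- R. Schapire, Y. Singer. Improved boosting algorithms using confidence-rated predictions. *Machine Learning*, 1999.
- M. Schliserman, U. Sherman, T. Koren. The dimension strikes back with gradients. arXiv preprint, 2024.
- M. Telgarsky. Margins, shrinkage, and boosting. ICML, 2013.
- N. Zozoulenko, D. Falkowski, T. Cass, L. Gonon. Gradient regularized Newton boosting trees with global convergence. arXiv:2605.00581, 2026.

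## A Upper Bounds

**Proof of Lemma 1.** Let $N=\lceil8\theta^{-2}\log(4n)\rceil$. There are at most $(8d)^N$ averages $g$ of $N$ members of $\mathcal H$. By a union bound, with probability $1-\delta$, every such $g$ with $\min_iy_ig(x_i)>\theta/2$ satisfies
$$
\Pr_{\mathcal D}[yg(x)\le\theta/2]\le\big(N\log(8d)+\log(1/\delta)\big)/n.
$$

Given $f$, form $g$ from $N$ independent draws from its mixture. At each point, a deviation of $\theta/2$ in a given direction has probability at most $1/(4n)$, by Hoeffding's inequality. Thus $\min_iy_ig(x_i)>\theta/2$ with probability at least $3/4$. By Markov's inequality, $\Pr_{\mathcal D}[yg(x)\le\theta/2]\ge\operatorname{err}(f)/2$ with probability at least $1/2$. Some $g$ has both properties. ∎

**Proof of Theorem 2.** Let $L_t=\sum_ie^{-y_iF_t(x_i)}$. Since $a_i=h_i$, the leaf values lie in $[-1,1]$ and
$$
\sum_ia_iy_if_t(x_i)=\sum_ia_if_t(x_i)^2=\mathcal Q_t(f_t).
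$$
Separability gives $f\in\mathcal H$ with $\sum_ia_iy_if(x_i)\ge\gamma L_t$. Hence $\mathcal Q_t(f_t)\ge\mathcal Q_t(\gamma f)\ge\gamma^2L_t$. Using $e^{-v}\le1-v+\frac34v^2$ for $|v|\le1$, we obtain $L_{t+1}\le(1-\nu\gamma^2/4)L_t$. For $t\ge t_0$, it follows that
$$
\min_iy_iF_t(x_i)\ge\nu\gamma^2t/4-\log n\ge\nu\gamma^2t/8\ge1.
$$
Since $F_t/(\nu t)\in\operatorname{conv}\mathcal H$, Lemma 1 with $\theta=\gamma^2/8$ gives the first bound.

For the second, round the leaf values of each $\nu f_t$, $t<t_0$, to multiples of $1/(2t_0)$. The resulting sum $\tilde F$ is within $1/4$ of $F_{t_0}$ everywhere. Its training margins exceed $1/4$, and $\operatorname{err}(F_{t_0})\le\Pr[y\tilde F(x)\le1/4]$. There are at most $(d(4t_0+1)^3)^{t_0}$ possible sums, so a union bound finishes the proof. ∎

## B The Carrier Construction

By increasing $\gamma$ by a factor of at most two, we may assume that $1/\gamma$ is an odd integer. Set
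$$
K=\lfloor1/(200\gamma^2)\rfloor,\qquad\eta=\nu+1/K,\qquad\tau_t=\nu t/K.
$$
The constants $\gamma_0,\nu_0$ are chosen after all the others.

**Points.** The *heavy* points are the triples $(g,y,e)\in[K]\times\{\pm1\}\times\mathbb Z_{1/\gamma}$. They have label $y$, tag $e$, and equal probabilities. Those sharing $(g,y)$ form a *group*. There is also a finite set of labeled *light* points, with tag $0$ and total probability at most $1/2$. The expected sample count $n_0$ of a group is therefore at least $n/(4K)$.

**Vote features.** For $j\in\mathbb Z_{1/\gamma}$, the $j$th vote feature equals $y$ if $e-j\in\{0,\dots,(1/\gamma-1)/2\}$, and equals $-y$ otherwise. These features average to $\gamma y$, so the distribution is $\gamma$-separable.

**Carrier features.** A *pattern* is a map from the light points to $\{-1,0,1\}$. Each $g\in[K]$ has a nonempty set $\Xi_g$ of patterns with a common support. For $g,g'\in[K]$ and $\xi\in\Xi_g$, the carrier $(g,g',\xi)$ equals $+1$ on group $(g,+)$, $-1$ on group $(g',-)$, $0$ on the other groups, and $\xi$ on the light points.

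Call the sample *regular* if each heavy point's count is within a factor $1\pm1/K$ of its mean. This has probability at least $0.99$ when $n\ge\gamma^{-C}$. Let $\tilde A_t$ be the sum of $a_i$ over the light sample points in round $t$, and define
$$
\varepsilon_t=(\tilde A_t+\lambda)e^{3\tau_t}/n_0.
$$

**Lemma 6.** *Use the exponential loss with $\nu\le1$, or the logistic loss with $\nu\le\nu_0$. Suppose that the sample is regular and $\varepsilon_s\le1/K$ for all $s\le t$. Then each round $s\le t$ selects a carrier $(g_s,g_s',\xi_s)$. Writing its outer leaf values as $w_\pm=\bar w\pm w$, the following hold.*

*(a) We have $|w_0|\le C/K$, $|\bar w|\le C\eta$, and $w\in[1/2,3]$. For the exponential loss, $|w_\pm\mp1|\le C\varepsilon_s$.*

*(b) The pattern $\xi_s$ maximizes $\sum_{i\text{ light}}(a_iy_i-\bar wh_i)\xi(x_i)$ over $\Xi_{g_s}$.*

*(c) Let $v_g(s)$ be the sum of $\nu w$ over the rounds before $s$ that select $(g,+)$. For $s\le t+1$,*
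$$
\tau_s/2-C\eta\le v_g(s)\le3\tau_s+C\eta,
$$
*and every heavy point has margin at least $\tau_s/2-C$.*

**Proof.** While only carriers are selected, all points of a group have the same margin $m_{g,y}$. Write $m_{g,y}=y\beta+o_{g,y}$, where $\beta$ is the sum of the past values $\nu w_0$. An offset $o_{g,y}$ changes only when its group is selected, and then by $\nu y(w_y-w_0)$.

Let $A_{g,y}$ be the sum of $a_i$ in a group. Set $A_y=\sum_gA_{g,y}$, $A=A_++A_-$, and $z=\log(A_+/A_-)$. Let $H$ be the sum of $h_i$ over the heavy points. We maintain four invariants:

1. Only carriers have been selected, and every offset increment has been in $[0.9\nu,2.7\nu]$.
2. Margins of groups with the same label differ by at most $3\nu+C_1/K$.
3. $|z|\le C_2/K$.
4. For the logistic loss, all heavy margins are at least $-1/2$.

They hold initially if $C_2$ is large. In Steps 1–4, we use only $C_1/K,C_2/K\le\gamma\le10^{-3}$ to bound error terms. The implicit constants there are thus independent of $C_1,C_2$.

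*Step 1: Leaf values.* Let $\kappa=h/a=-(\log a)'$. It equals $1$ for the exponential loss. For the logistic loss, it is increasing and lies in $[1/3,1]$ on $[-0.6,\infty)$.

A gap $\Delta$ between the two labels' ranges of margins would imply $|z|\ge\Delta/3-O(1/K)$. Hence any two heavy margins differ by at most
$$
6\nu+(2C_1+3C_2+C)/K\le7. \tag{2}
$$
Their mean is the mean offset, which lies in $[0.9\tau_s,2.7\tau_s]$. Therefore
$$
cn_0e^{-3\tau_s}\le A_{g,y}\le CA_y/K,\qquad\tilde A_s+\lambda\le C\varepsilon_sA_{g,y}.
$$
The optimal leaf values of any carrier $(g,g',\xi)$ are consequently
$$
w_+=\frac1{\kappa(m_{g,+})}+O(\varepsilon_s),\quad
w_-=\frac{-1}{\kappa(m_{g',-})}+O(\varepsilon_s),\quad
w_0=\frac AH\tanh\frac z2+O(1/K). \tag{3}
$$
Here $1/\kappa\in[1,2.65]$ and $|w_0|\le0.01$. This gives the range of increments in invariant 1.

*Step 2: A carrier is selected.* By regularity, the sample mean of a vote feature on any group has magnitude at most $2\gamma$. Each of its two leaves has $|G|\le2\gamma A$ and Hessian sum at least $A/7$. Its gain is at most $56\gamma^2A$.

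A carrier isolating the group with the largest $A_{g,y}$ has gain at least $0.9A/(2K)\ge90\gamma^2A$. Thus invariant 1 is preserved.

*Step 3: The selected group has nearly the smallest margin.* Fix the selected leaf values, and replace $(g,g',\xi)$ by any carrier $(\tilde g,g',\tilde\xi)$. This changes (1) by $\phi(\tilde g)-\phi(g)+O(\tilde A_s)$, where
$$
\phi(g)=(w_+-w_0)A_{g,+}\big(2-\kappa(m_{g,+})(w_++w_0)\big).
$$
By (3), the last factor is at least $0.9$ for the selected $g$. It is no smaller for any $\tilde g$ with a smaller margin. For such a $\tilde g$, optimality gives $A_{\tilde g,+}\le(1+O(1/K))A_{g,+}$.

Regularity and $\kappa\ge1/3$ now give $m_{g,+}\le\min_{\tilde g}m_{\tilde g,+}+O(1/K)$. The same argument applies to $g'$. Offsets never decrease and each increment is at most $3\nu$, so invariant 2 is preserved for large $C_1$.

*Step 4: The labels remain balanced.* The common shift $\nu w_0$ changes $\log A_y$ by $-y\nu w_0\kappa_y$ for some $\kappa_y\in[1/3,1]$. The offset increment of one group changes it by $O(\nu/K)$. By (3), the next value of $z$ is
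$$
z'=z-\nu(\kappa_++\kappa_-)\frac AH\tanh\frac z2+O(\nu/K)=(1-\alpha)z+O(\nu/K).
$$
Here $\alpha\ge\nu/4$. Also $\alpha\le\nu$ for the exponential loss, and $\alpha\le3\nu\le1$ for the logistic loss. Invariant 3 is therefore preserved for large $C_2$.

For invariant 4, suppose that a group now has margin below $-1/2$. All groups with its label then have margin below $-0.4$. Since $m_{g,+}+m_{g',-}\ge0$ for all $g,g'$, all groups with the other label have margin above $1/2$. This contradicts invariant 3.

*Step 5: Conclusions.* Part (a) follows from (2), (3), and invariant 3, because $1/\kappa$ is Lipschitz on the relevant range.

For (b), fix the leaf values. A light point in the common support contributes $2w\xi(x_i)(a_iy_i-\bar wh_i)$ to (1), plus a term independent of $\xi$.

For (c), invariants 1 and 2 give $0.9\tau_s-C\eta\le o_{g,+}\le2.7\tau_s+C\eta$. Each increment of $v_g$ is within a factor $1\pm0.1$ of the corresponding offset increment. The margin bound follows from (2) and the mean offset. ∎

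## C Proof of Theorem 3

### C.1 Construction

Let $D$ be a large absolute integer. Within the analysis of App. C.2, constants $C$ do not depend on $D$. Set
$$
r=\Big\lfloor\frac1{100\eta}\Big\rfloor,\quad q=\Big\lfloor\frac r{D^2}\Big\rfloor,\quad M=\Big\lfloor\frac K{2r}\Big\rfloor,\quad m=Mkq^2,\quad\Lambda=100\log(kK).
$$
For small $\nu_0,\gamma_0$, we have $D^2\le r\le K/100$ and $m\ge ckK/(D^4\eta)$. It therefore suffices to prove $\operatorname{err}(F_t)\ge m/(4n)$.

Let $N$ be a power of two in $[100m^2,200m^2]$, and fix a Hadamard matrix of order $N$. Let $\Psi$ contain the functions $[N]\to\{\pm1\}$ obtained by dividing $[N]$ into at most $k$ intervals and using a row or its negation on each interval. Then $|\Psi|\le(2N^2)^k$. Every $p\in\mathbb R^N$ with at most $kq^2$ nonzero entries satisfies
$$
\max_{\psi\in\Psi}\langle p,\psi\rangle\ge\|p\|_1/q. \tag{4}
$$
To see this, choose intervals $I$ containing at most $q^2$ nonzero entries each. By Parseval's identity, some signed row has inner product at least $\|p_I\|_2\ge\|p_I\|_1/q$ with $p_I$.

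**Light points.** These are pairs $(\omega,y)$ of a *site* and a label, with both labels equally likely at every site.

- The *rare* sites $(b,u)\in[M]\times[N]$ are equally likely. Each *block* $b$ has expected count $kq^2/2$.
- There are two further sites, $P$ and $Q$. Their expected counts per label are $e^\Lambda m$ and $m$, respectively.

The sites $P,Q$ will move the rare points into the range where the logistic loss is nearly exponential.

**Patterns.** Assign the indices $g\in[K]$ the following roles.

| Role | Number of indices | Patterns in $\Xi_g$ |
|---|---|---|
| Work on block $b$ | $r$ for each $b$ | $\psi(u)$ on block $b$ and $0$ elsewhere, for $\psi\in\Psi$ |
| Shift | $24r$ | $\sigma y$ on $P$ and the rare sites, and $-\sigma y$ on $Q$, for $\sigma=\pm1$ |
| Drift | $D$ | $y$ on $P$ and $Q$, and $-y$ on the rare sites |

The remaining indices have only the zero pattern. In total, $d\le1/\gamma+K^2(2N^2)^k$, as required.

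With probability at least $0.9$, all of the following hold:

- The sample is regular.
- Every block has at most $kq^2$ sample points.
- No rare site occurs twice.
- The four counts at $P,Q$ are within a factor two of their means.

This follows from Chernoff bounds, $k\ge C\log(1/\gamma)$, and the collision bound $m^2/N\le0.01$. Fix such a sample.

### C.2 Analysis

We prove by induction on $t$ that
$$
\tilde A_te^{3\tau_t}\le e^{C\Lambda}. \tag{5}
$$
For $\lambda=0$ and $n\ge(k/\gamma)^C$, this gives $\varepsilon_t\le1/(2K)$. Thus, when proving (5) at time $t$, we may apply Lemma 6 to all earlier rounds. We omit the time index when it is clear.

**Decomposition of the scores.** Write $F(\omega,y)=yS(\omega)+Z(\omega)$. Let $\chi$ be the sum of $\sigma\nu w$ over the shift rounds, and let $\theta$ be the sum of $\nu w$ over the drift rounds. Then, exactly,
$$
S(P)=\theta+\chi,\qquad S(Q)=\theta-\chi,\qquad S(b,u)=\chi-\theta,\qquad Z(P)=Z(Q). \tag{6}
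$$
Let $V_b$ be the sum of $v_g$ over the work indices of block $b$. Lemma 6(c) and $D\eta\le r\eta\le1$ give
$$
r\tau/2-C\le V_b\le3r\tau+C,\qquad D\tau/2-C\le\theta\le3D\tau+C. \tag{7}
$$

A work round on block $b$ adds $\nu w\psi(u)$ to $Z(b,u)$. The only other contribution to $Z(\omega)$ in a round is $\nu w_0$ or $\nu\bar w$. The latter occurs for at most $26r$ indices $g$. By Lemma 6, the absolute values of these other contributions sum to at most
$$
C\tau+C\eta\cdot26r\,(3\tau+C\eta)\le E_t:=C(\tau_t+1).
$$

**The shift rounds.** Write $A(P),A(Q),A(\mathrm{rare})$ for the corresponding sums of $a_i$. Since $|\bar w|\le1/2$, Lemma 6(b) shows that a shift round chooses
$$
\sigma=+1\ \text{ if }A(P)>3A(Q),\qquad\sigma=-1\ \text{ if }A(Q)>3\big(A(P)+A(\mathrm{rare})\big). \tag{8}
$$
For $\chi\ge0$, comparing $P$ and $Q$ label by label gives $A(P)/A(Q)\ge e^{\Lambda-2\chi}/4$. Hence $\sigma=+1$ whenever $0\le\chi\le0.4\Lambda$.

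Let $t_1$ be the first time with $\chi\ge\Lambda/3$. Each step changes $\chi$ by at most $3$, so $\chi\ge\Lambda/3$ at all later times. Up to $t_1$, every shift is positive, and Lemma 6(c) gives $12r\tau-C\le\chi\le\Lambda/3+3$. Consequently,
$$
V_b(t)\le\Lambda/12+C\qquad(t\le t_1).
$$
During this period, $\tau$ and all light scores are $O(\Lambda)$. This proves (5) for $t\le t_1$.

**The rare points.** Define $\Phi_b=\sum_{i\text{ in block }b}e^{-y_iZ(b,u_i)}$ for each block that occurs in the sample. For $t\ge t_1$, we also maintain
$$
\log\Phi_b(t)\le\log(kq^2)+2V_b(t_1)-\frac{V_b(t)}{4q}+E_t. \tag{9}
$$
This holds at $t_1$. By (6) and (7), it implies that every rare sample point has margin at least
$$
\chi-\theta-\log\Phi_b\ \ge\ \frac\Lambda6-\log(kq^2)-C+\Big(\frac{D^2}8-C\Big)\tau-\theta\ \ge\ \frac\Lambda7+\theta+3\tau. \tag{10}
$$
The last step uses $\theta\le3D\tau+C$, with $D$ large and $\gamma_0$ small.

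Consider a work round on block $b$. Let $\pi$ be the distribution on its sample points proportional to $e^{-y_iZ(b,u_i)}$. By (10), both losses satisfy $a_i=(1+O(\eta))e^{-y_iF(x_i)}$ on these points. The coefficients in Lemma 6(b) are therefore proportional to $y_i\pi_i(1+O(\eta))$. By (4) and $q\eta\le D^{-2}$, the selected $\psi$ satisfies
$$
\sum_i\pi_iy_i\psi(u_i)\ge1/q-O(\eta)\ge1/(2q).
$$
Since $\nu w\le3\eta\le1/(2q)$, Hoeffding's lemma gives
$$
\sum_i\pi_ie^{-\nu wy_i\psi(u_i)}\le\exp\Big(-\frac{\nu w}{2q}+\frac{\nu^2w^2}2\Big)\le\exp\Big(-\frac{\nu w}{4q}\Big).
$$
Thus each work increment after $t_1$ decreases $\log\Phi_b$ by at least $\nu w/(4q)$. The earlier work increments add at most $V_b(t_1)$, and all other contributions add at most $E_t$. This proves (9).

**The sites $P$ and $Q$.** Suppose that $\chi\ge1.5\Lambda+E_t$. By (6) and (10),
$$
A(P)\le4me^{-\theta-\Lambda/2},\qquad A(\mathrm{rare})\le me^{-\theta-\Lambda/7}.
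$$
One label at $Q$ has margin at most $\theta$, so $A(Q)\ge me^{-\theta}/4$. By (8), a shift round at this time chooses $\sigma=-1$.

Since $E_t$ is nondecreasing, we always have $0\le\chi\le2\Lambda+E_t$. For large $D$, all margins at $P,Q$ are therefore at least
$$
\theta-2\Lambda-2E_t\ge3\tau-3\Lambda. \tag{11}
$$
Together, (10) and (11) prove (5) and close the induction.

**Test error.** Identity (6) now holds at every round. If $\chi\le\theta$, then $F(\omega,+)\le F(\omega,-)$ at every rare site, so one of the two labels is misclassified there. These errors have total probability at least $m/(4n)$. If $\chi>\theta$, the same argument applies to $Q$ and gives error at least $m/n$.

**Positive $\lambda$.** The stated range consists of the rounds with $\tau_t\le c_1\log(n/\lambda)$, for some $c_1\in[1/20,1/10]$. In this range,
$$
\lambda e^{3\tau_t}/n_0\le4Kn^{-0.7}\le1/(2K),
$$
so the same induction applies. For $n\ge(k/\gamma)^C$, the range contains a round with $\tau_t\ge2\Lambda$. At that round, all training margins are positive by (10), (11), and Lemma 6(c). ∎

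## D Proof of Theorem 4

In this section, set $q=\lfloor K/400\rfloor$, $m=q^2$, and $N=100m^2$. All light points have label $+1$.

### D.1 Majority patterns

For $\psi\in\{\pm1\}^N$ and a set $I\subseteq[N]$ of odd size, let $\operatorname{maj}_I(\psi)=\operatorname{sign}\sum_{u\in I}\psi(u)$.

**Lemma 7.** *There are a multiple $T$ of $2q$, with $m\le T\le Cm^2\log N$, and vectors $\psi_1,\dots,\psi_T\in\{\pm1\}^N$ with the following property. For every $I$ of odd size at most $m$,*
$$
\frac1T\sum_{j=1}^T\operatorname{maj}_I(\psi_j)\,\psi_j(u)\quad
\begin{cases}\ge0.6/q,&u\in I,\\ \le0.1/q,&u\notin I.\end{cases}
$$

**Proof.** Draw the vectors independently and uniformly. For $u\notin I$, each summand has mean zero. For $u\in I$ and $|I|=2l+1$, its mean is $4^{-l}\binom{2l}l\ge(2|I|)^{-1/2}\ge0.7/q$. The average deviates by $0.1/q$ with probability at most $2e^{-T/(200m)}$. A union bound over at most $(N+1)^{m+1}$ pairs $(I,u)$ completes the proof. ∎

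### D.2 The program

The light points consist of *data* points and *clock* points. The data points are $N$ rare points and $2T$ memory points $(j,\pm)$. Let $\varphi_j$ equal $\pm1$ on $(j,\pm)$ and zero elsewhere. Extend $\psi_j$ by zero outside the rare points, and let $\mathbf 1$ be the indicator of the rare points.

Eight indices $g$ have only the all-ones pattern. Rounds that select any other index are *program rounds*. The *ideal score* of a light point $z$ is the sum of its pattern values over the past program rounds. Its *ideal weight* is
$$
W(z)=(\text{sample count of }z)\cdot e^{-\nu\cdot(\text{ideal score of }z)}.
$$

The program has two types of instruction. Each takes two program rounds and has an argument $\varphi$ with entries in $\{-1,0,1\}$ on the data points.

- **Add**$(\varphi)$ uses the pattern $\varphi$ in both rounds.
- **Read**$(\varphi)$ has two branches $\sigma=\pm1$. Branch $\sigma$ uses $\sigma\varphi$ and then $-\sigma\varphi$, and returns $\sigma$.

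Outside the support of $\varphi$, both instructions use $+1$ and then $-1$. Thus Add changes the ideal scores by $2\varphi$, and Read leaves them unchanged. We will show that Read returns the sign of $\sum_zW(z)\varphi(z)$.

Let $J=\lceil10\nu^{-1}\log(T/\nu)\rceil$. The program is:

1. Repeat Add$(-\mathbf 1)$ a total of $J$ times.
2. For $j=1,\dots,T$: set $\sigma\leftarrow$ Read$(\psi_j)$, then Add$(-\sigma\varphi_j)$.
3. Repeat Add$(\mathbf 1)$ a total of $2T$ times.
4. Repeat the following *pass* forever:
   - For $j=1,\dots,T$: set $\sigma\leftarrow$ Read$(\varphi_j)$, then Add$(\sigma\psi_j)$.
   - Repeat Add$(-\mathbf 1)$ a total of $T/(2q)$ times.

Represent the program by a directed bipartite graph with $O(J+T)$ nodes. An even node specifies the next instruction and, after a Read, its returned value. An odd node is the midpoint of an instruction on a given branch. Each edge specifies a $\pm1$ pattern on the data points. Let $p_0$ be the initial node.

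### D.3 The clock

Take a Hadamard matrix $\mathsf H$ of order $R=O(J+T)$, and assign a distinct row to each node $p$. The $4R$ clock points are the triples $(e,l,\varsigma)\in\{0,1\}\times[R]\times\{\pm1\}$. Define
$$
U_p(e,l,\varsigma)=\varsigma\,\mathsf H_{p,l}\,\mathbb 1[p\text{ has parity }e].
$$
Extend the pattern of each edge $p'\to p''$ to the clock points by $U_{p''}-U_{p'}$. This takes values $\pm1$ because the graph is bipartite. For every program index $g$, let $\Xi_g$ contain the patterns of all edges.

For a uniformly random clock point,
$$
\mathbb E[U_p]=\mathbb E[U_p^2U_{p'}]=0,\qquad\mathbb E[U_pU_{p'}]=\tfrac12\mathbb 1[p=p'].
$$
Also, $e^{-\nu U}=1-U\sinh\nu+U^2(\cosh\nu-1)$ for $U\in\{-1,0,1\}$. Therefore
$$
\mathbb E\big[e^{-\nu U_p}(U_{p''}-U_{p'})\big]=\frac{\sinh\nu}2\big(\mathbb 1[p=p']-\mathbb 1[p=p'']\big). \tag{12}
$$

**Probabilities.** Set $B=e^{2\nu J}$, $N_{\rm c}=1000TB/\nu$, and $\delta=c_0\nu^2/T$, where $c_0$ is a small absolute constant. Give the light points the following expected counts:

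- $m/(2N)$ for each rare point;
- $B$ for each memory point;
- $N_{\rm c}e^{-\nu U_{p_0}(z)}/(4R)$ for each clock point $z$.

The quantities $d$, $N_{\rm c}$, and $1/\delta$ are polynomial in $1/(\nu\gamma)$. Consider the event that:

- the sample is regular;
- each memory and clock count is within a factor $1\pm\delta$ of its mean;
- the rare sample points are distinct and form a set $I$ of odd size at most $m$.

The second condition has probability at least $0.99$ by Chebyshev's inequality, since each mean is at least $B/R$ and $B\ge(T/\nu)^{20}$. The rare count is odd with probability $\frac12(1-(1-m/n)^n)\ge0.49$. It exceeds $m$, or a collision occurs, with probability at most $0.02$. The event therefore has probability at least $1/3$. Fix such a sample.

### D.4 Correct execution

**The intended run.** First suppose that the algorithm follows the graph, and that each Read returns the sign of $\sum_zW(z)\varphi(z)$.

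After line 1, every point of $I$ has weight $B$. In line 2, Read$(\psi_j)$ therefore returns $\sigma_j=\operatorname{maj}_I(\psi_j)$. Its signed sum has magnitude at least $B$, because $|I|$ is odd.

The following Add changes the weights of $(j,+)$ and $(j,-)$ to $Be^{2\nu\sigma_j}$ and $Be^{-2\nu\sigma_j}$, up to factors $1\pm\delta$. Every later Read$(\varphi_j)$ thus returns $\sigma_j$, with a signed sum of magnitude at least $\nu B$.

By Lemma 7, one pass changes the ideal score of a rare point $u$ by
$$
2\sum_j\sigma_j\psi_j(u)-\frac Tq\quad
\begin{cases}\ge0,&u\in I,\\ \le-0.8T/q,&u\notin I.\end{cases} \tag{13}
$$
Line 3 raises these scores by $4T$, and they fall by at most $3T$ within a pass. Hence every rare weight is always at most $3B$. Every memory weight is at most $21B$. The total data weight is therefore at most
$$
100TB=\nu N_{\rm c}/10.
$$
At node $p$, a clock point has weight $N_{\rm c}e^{-\nu U_p(z)}/(4R)$, up to a factor $1\pm\delta$. The total light weight is at most $4N_{\rm c}$.

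**The actual run.** We show by induction that the algorithm follows the intended run and that
$$
\varepsilon_t\le\frac{CKN_{\rm c}}n\,e^{-\tau_t}. \tag{14}
$$
For $n\ge(\nu\gamma)^{-C}$, this bound is at most $1/K$, so Lemma 6 applies to all earlier rounds.

Let $\theta_t$ be the sum of $v_g(t)$ over the eight all-ones indices. Lemma 6(c) gives
$$
4\tau_t-C\le\theta_t\le24\tau_t+C.
$$
By Lemma 6(a), every light point satisfies
$$
\big|F_t(z)-\theta_t-\nu\cdot(\text{ideal score of }z)\big|\le C\nu\sum_{s<t}\varepsilon_s\le\frac{CK^2N_{\rm c}}n\le\frac\delta2. \tag{15}
$$
Its actual weight is thus $e^{-\theta_t}W(z)$, up to a factor $1\pm\delta$. In particular, $\tilde A_t\le CN_{\rm c}e^{-4\tau_t}$, which proves (14) at time $t$.

In a program round, Lemma 6(b) selects the edge whose pattern has the largest inner product with the actual weights. Suppose the current node is $p$. By (12), after multiplication by $e^{\theta_t}$, the inner product for an edge $p'\to p''$ with pattern $\xi$ is
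$$
\frac{N_{\rm c}\sinh\nu}2\big(\mathbb 1[p=p']-\mathbb 1[p=p'']\big)+\sum_{z\text{ data}}W(z)\xi(z)+O(\delta N_{\rm c}).
$$
For small $c_0$, the last term has magnitude at most $\nu B/10$.

The first term is at least $\nu N_{\rm c}/2$ for edges leaving $p$, and is nonpositive for all others. The second has magnitude at most $\nu N_{\rm c}/10$. The selected edge therefore leaves $p$.

At a Read, the two outgoing edges have the same first term. Their second terms differ by $2\sum_zW(z)\varphi(z)$, which has magnitude at least $2\nu B$. The intended branch is selected, and the induction is complete.

### D.5 Test error

At most $2\theta_t/\nu\le48t/K+C/\nu$ of the first $t$ rounds select an all-ones index. For large $t$, at least $t/2$ rounds are therefore program rounds. A pass takes at most $5T$ such rounds. By (13) and (15), every unseen rare point $u$ satisfies
$$
\limsup_{t\to\infty}\frac{F_t(u)}{\nu t}\le\frac{24}K-\frac{0.08}q<0.
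$$
These points have label $+1$, so all of them are eventually misclassified. Their total probability is at least
$$
\Big(1-\frac mN\Big)\frac m{2n}\ge\frac c{\gamma^4n}.\qquad∎
$$
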